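\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\begin{document}

\begin{center}
{\bf ON LARGE DEVIATIONS FOR FUNCTIONAL AUTOREGRESSIVE PROCESSES WITH NON-EXPANSIVE RANDOM COEFFICIENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small\textbf{Abstract.}
We study the stationary solution of $X_n=\rho_nX_{n-1}+\ve_n$ in a separable Banach space, where the pairs $(\rho_n,\ve_n)$ are i.i.d. The coefficients have norm at most one, contract on average and lie in a strongly compact semigroup; the last condition is automatic in finite dimension. The noise has all exponential moments. We prove full large deviation principles, with speed $n^{1/2}$ for the sample mean and with speed $n^{1/3}$ for the empirical covariance operator in nuclear norm. The rate functions are given by an entropy minimization problem. No irreducibility, commutativity or smoothness of the space is required. For non-degenerate noise independent of the coefficients, we characterize when the rate functions are non-trivial. We compute the rate for two families of models.}

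\section{Introduction}

Autoregressive processes in Banach spaces are a standard model for curves recorded over time; see Bosq \cite{Bosq}. If the dynamics changes from one period to the next, the operator is taken to be random and the model becomes $X_n=\rho_nX_{n-1}+\ve_n$. Guillas \cite{Gu} studied the case of two regimes. Boukhiar and Mourid \cite{BoM} treated i.i.d.\ coefficients in a Hilbert space under a uniform bound $\|\rho_n\|\le\Delta<1$. Sharipov \cite{Sh} replaced this bound by $\E\|\rho_0\|^p<1$. He obtained the strong law and, in smooth Banach spaces, complete convergence and the central limit theorem. On the exponential scale he keeps the uniform bound, and shows that $X_0$ has an exponential moment exactly when $\ve_0$ has one.

These results leave open how small the probability of a fixed error in the sample mean is. For independent observations (Donsker and Varadhan \cite{DV3}) and for a deterministic operator (Mas and Menneteau \cite{MM}) there is a large deviation principle with speed $n$. If the coefficients can expand, the stationary law typically has power tails (Kesten \cite{Ke}) and deviations have polynomial probability (Buraczewski et al.\ \cite{BDMZ}).

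This paper concerns the boundary between these two situations: $\|\rho_n\|\le1$, equality is allowed, and there is contraction on average. It contains switching models with a unit root in some regimes, random projections, random substochastic matrices and damped rotations. In this range the tail of a real valued $X_0$ was studied by Goldie and Gr\"ubel \cite{GG} and by Alsmeyer et al.\ \cite{AIR}. For real valued statistics, Merlev\`ede et al.\ \cite{MPR} give upper bounds with unspecified constants and Gaussian moderate deviations; for bounded observations see also \cite{BM,BZ}. The closest results with exact stretched exponential rates concern one-dimensional processes that regenerate. These are the reflected random walk (Blanchet et al.\ \cite{BGM}, Bazhba et al.\ \cite{BBRZ}) and, in the physics literature, Gaussian processes with resetting (Smith and Majumdar \cite{SM}). The speeds found below, and the picture of a deviation made of long excursions, already appear in those works. We know of no corresponding result for random matrix coefficients, even in the plane.

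Our main result is such a theorem in an arbitrary separable Banach space. Besides the conditions above, it assumes that the coefficients lie in a strongly compact semigroup and that the noise has all exponential moments. If $f$ is homogeneous of degree $q\ge1$ and Lipschitz on the unit ball, then $n^{-1}\sum_{k\le n}f(X_k)$ satisfies a full large deviation principle with speed $n^{1/(1+q)}$, and we identify the rate function. This covers the sample mean ($q=1$) and the empirical covariance operator ($q=2$). We also obtain a formula for the exponential decay rate of the tail of $\|X_0\|$. The rate function can be infinite away from the limit of the law of large numbers, as it is when $\Delta<1$. For the mean and the covariance, with non-degenerate noise independent of the coefficients, we determine exactly when this happens. An example shows that compactness cannot be dropped.

The difficulty is that the chain need not regenerate or be irreducible. During an excursion its direction changes at every step, and the vectors whose norm can be preserved may form a very thin set. We therefore never approximate the coefficients during an excursion. We record each coefficient together with the products that precede and follow it in a short time interval, and pass to a stationary limit. In each interval we then draw one ergodic component at random, in the manner of Maurey's empirical method \cite{Pi}. The recorded products show how to join the chosen components at no cost, so the upper bound matches the lower bound.

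Section 2 fixes notation and recalls facts on entropy. The results are stated in Section 3. Section 4 contains the proofs and three examples.

\section{Notations and definitions}

Let $\B$ and $\B_1$ be real separable Banach spaces. All norms are written $\|\cdot\|$, and $\B\times\B_1$ carries the sum norm. A \emph{contraction} is a linear operator on $\B$ of norm at most one. In the strong operator topology the contractions form a Polish space, on which composition and evaluation are jointly continuous. Measurability and supports refer to this topology.

\begin{definition}
Let $z_n=(\rho_n,\ve_n)$, $n\in\mathbb Z$, be i.i.d.\ with law $\nu$, where $\rho_n$ is a contraction and $\ve_n\in\B$. The associated BRCA(1) process is the strictly stationary solution of
\begin{equation}\label{eq:model}
X_n=\rho_nX_{n-1}+\ve_n,\qquad n\in\mathbb Z.
\end{equation}
\end{definition}

The noise need not be centered or independent of $\rho_n$. Thus the equation $X_n-\mu=\rho_n(X_{n-1}-\mu)+\ve_n$ of \cite{Sh} is of the form \eqref{eq:model}. We put $\Phi_{k,j}=\rho_k\cdots\rho_{j+1}$ for $j<k$ and $\Phi_{k,k}=I$. The trajectory started at $x$ is
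$$X_k^x=\Phi_{k,0}x+\sum_{j=1}^k\Phi_{k,j}\ve_j,\qquad k\ge0.$$
Two trajectories driven by the same $z_k$ never move apart. We use this repeatedly.

\begin{definition}
For $q\ge1$, let $\mathcal H_q$ be the class of maps $f:\B\to\B_1$ that are Lipschitz on the unit ball and satisfy $f(tx)=t^qf(x)$ for $t\ge0$. For $f\in\mathcal H_q$ we write
$$S_n(f)=\sum_{k=1}^n\bigl(f(X_k)-\E f(X_0)\bigr).$$
\end{definition}

Let $x\otimes x$ be the operator $x^*\mapsto x^*(x)x$. Let $\mathcal N$ be the closed span of these operators in the space of nuclear operators from $\B^*$ to $\B$, with the nuclear norm. The map $x\mapsto x\otimes x$ belongs to $\mathcal H_2$. We set $\mu=\E X_0$, $C_{X_0}=\E(X_0-\mu)\otimes(X_0-\mu)$ and
$$\overline X_n=\frac1n\sum_{k=1}^nX_k,\qquad C_n=\frac1n\sum_{k=1}^n(X_k-\overline X_n)\otimes(X_k-\overline X_n).$$
We call $\B$ \emph{2-smooth} if $\E\|\sum_i\xi_i\|^2\le D\sum_i\E\|\xi_i\|^2$ for some constant $D$ and all finite martingale difference sequences $(\xi_i)$ in $\B$.

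\begin{definition}
Random elements $Y_n$ satisfy the \emph{large deviation principle} (LDP) with speed $N_n\to\infty$ and lower semicontinuous rate function $J$ if, for all open $G$ and closed $F$,
$$\liminf_n N_n^{-1}\log\Pb(Y_n\in G)\ge-\inf_GJ,\qquad \limsup_n N_n^{-1}\log\Pb(Y_n\in F)\le-\inf_FJ.$$
The rate function is \emph{good} if its level sets are compact.
\end{definition}

Let $Q$ be the law of a stationary two-sided sequence whose $k$th term consists of a pair $z_k$ and possibly further coordinates. Let $Q_l$ be the law of $(z_1,\dots,z_l)$ under $Q$, and let $H$ denote relative entropy. The specific relative entropy of $Q$ is
$$h(Q)=\sup_{l\ge1}l^{-1}H(Q_l\,|\,\nu^{\otimes l}).$$
The \emph{empirical process} of a finite word is the uniform distribution on the shifts of its periodic extension. We use the following standard facts; see \cite{DV4}, \cite[Section 5.4]{DS} and \cite[Chapters 5, 6]{RS}.

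\begin{enumerate}
\item[(E1)] If $\psi=\psi(z_1,\dots,z_l)\in[-\infty,\infty)$ is nonnegative or $Q$-integrable, then $\E_Q\psi\le lh(Q)+\log\E e^\psi$. If $Q_l(W)>0$, then $\nu^{\otimes l}(W)\ge\exp\{-(lh(Q)+1)/Q_l(W)\}$.
\item[(E2)] The empirical process of $(z_1,\dots,z_l)$ satisfies the LDP in the weak topology, with speed $l$ and good rate function $h$.
\item[(E3)] If $Q=\int Q'\,\Xi(dQ')$ is a mixture of stationary laws, then $h(Q)=\int h(Q')\,\Xi(dQ')$.
\end{enumerate}

\section{Main results}

We use the following conditions.
\begin{enumerate}
\item[(D1):] $\|\rho_0\|\le1$ a.s., and $\E\|\rho_m\cdots\rho_1\|<1$ for some $m\ge1$.
\item[(D2):] Almost surely, $\rho_0$ belongs to a fixed semigroup of contractions that is compact in the strong operator topology.
\item[(D3):] $\E e^{\lambda\|\ve_0\|}<\infty$ for all $\lambda>0$.
\end{enumerate}
Under (D1) we fix $\kappa_0>0$ with $\E\|\Phi_{m,0}\|\le e^{-m\kappa_0}$. Then $\E\|\Phi_{k,0}\|\le Ce^{-\kappa_0k}$, and for integrable noise the stationary solution is $X_n=\sum_{j\le n}\Phi_{n,j}\ve_j$.

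Condition (D3) is the usual hypothesis of Cram\'er's theorem in Banach spaces \cite{DV3}. Given (D1), condition (D2) holds in each of the following cases:
\begin{itemize}
\item $\B$ has finite dimension;
\item $\rho_0$ maps the unit ball into a fixed compact set, as for finitely many compact regimes, or for integral operators on $L^p[0,1]$ with uniformly bounded, equicontinuous kernels;
\item $\rho_0$ is a random multiple of the identity, or a diagonal operator on $\ell^p$, $p<\infty$.
\end{itemize}

We start with an exponential inequality, for which compactness is not needed. For real valued sums, bounds of this form are due to \cite{MPR}.

\begin{theorem}\label{th:ineq}
Assume (D1) and $\E e^{\lambda\|\ve_0\|}<\infty$ for some $\lambda>0$. Then $\E e^{\alpha\|X_0\|}<\infty$ for some $\alpha>0$. For each $f\in\mathcal H_q$ there are $c,C>0$ such that, for all $n\ge1$ and $t>0$,
$$\Pb\bigl(\|S_n(f)\|\ge\E\|S_n(f)\|+t\bigr)\le C\exp\bigl(-c\min\{t^2/n,\ t^{1/(1+q)}\}\bigr).$$
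\end{theorem}

We now construct the rate function, assuming (D1)--(D3). Let $\cS$ be the strong closure of the set of finite products of elements of the support of $\rho_0$, the identity included. It is a compact semigroup, and $0\in\cS$ by (D1).

\begin{definition}
A \emph{mode} is the law $Q$ of a stationary ergodic sequence $(\rho_k,\ve_k,u_k)_{k\in\mathbb Z}$ in $\cS\times\B\times\B$ such that $h(Q)<\infty$ and $u_k=\rho_ku_{k-1}$ a.s.
\end{definition}

\begin{lemma}\label{le:mode}
Assume (D1)--(D3) and let $Q$ be a mode. The limit
$$\beta_k=\lim_{l\to\infty}\frac1l\sum_{j=0}^{l-1}\Phi_{k,k-j}\ve_{k-j}$$
exists in $L^1(Q;\B)$, and $\beta_k=\rho_k\beta_{k-1}$. If $v_k$ is a fixed linear combination of $u_k$ and $\beta_k$, then the number $\|v_0\|$ and the compact set $\cS v_0$ are $Q$-a.s.\ non-random. Finally, $h(Q)\ge\kappa_0$ unless $u_0=\beta_0=0$ a.s.
\end{lemma}

We write $b(Q)=\|\beta_0\|$, and call $Q$ \emph{idle} if $u_0=\beta_0=0$. If the pairs $z_k$ follow $Q$ and the process starts at $Nu_0$, then at time $k\approx tN$ it is close to $N(u_k+t\beta_k)$. In addition, the process can pass from $Nx$ to a neighborhood of any point of $N\cS x$ in a bounded number of steps. The next definition combines these two kinds of motion.

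\begin{definition}\label{def:scen}
A \emph{phase from $x$ to $x'$} is a mode $Q$ together with a duration $T>0$ such that
$$u_0\in\cS x\quad\text{and}\quad x'\in\cS(u_0+T\beta_0)\qquad Q\text{-a.s.}$$
A \emph{scenario} consists of points $x_0=0,x_1,\dots,x_r$, phases $(Q_j,T_j)$ from $x_{j-1}$ to $x_j$, and an index $s\in\{0,\dots,r\}$. Its \emph{cost} is $\sum_{j=1}^rT_jh(Q_j)$. Its \emph{outcome} for a map $f$ is
$$\Bigl(x_s,\ \sum_{j>s}\int_0^{T_j}\E_{Q_j}f(u_0+t\beta_0)\,dt\Bigr)\in\B\times\B_1.$$
\end{definition}

The first $s$ phases take place before the observations begin. Put
\begin{equation}\label{eq:J}
J_f(x,y)=\lim_{\delta\downarrow0}\ \inf\bigl\{\text{cost of a scenario whose outcome is within $\delta$ of }(x,y)\bigr\},
\end{equation}
with $\inf\emptyset=\infty$. The following theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Assume (D1)--(D3) and let $f\in\mathcal H_q$. Let $N=N_n$ be positive numbers with
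\begin{equation}\label{eq:range}
N/n\to0,\qquad N^{1+2q}/n\to\infty,\qquad \E\|S_n(f)\|=o(N^{1+q}).
\end{equation}
Then $\bigl(X_0/N,\ S_n(f)/N^{1+q}\bigr)$ satisfies the LDP in $\B\times\B_1$ with speed $N$ and good rate function $J_f$. Moreover, $J_f(tx,t^{1+q}y)=tJ_f(x,y)$ for $t>0$. Condition \eqref{eq:range} always holds for $N=n^{1/(1+q)}$.
\end{theorem}

Let $I_1$ and $I_2$ denote the function $y\mapsto\inf_xJ_f(x,y)$ for $f(x)=x$ and for $f(x)=x\otimes x$, respectively.

\begin{corollary}\label{co:main}
Assume (D1)--(D3).

1) $\overline X_n-\mu$ satisfies the LDP in $\B$ with speed $n^{1/2}$ and good rate function $I_1$. If $\B$ is 2-smooth, $a_n/n^{2/3}\to\infty$ and $a_n/n^2\to0$, then $n(\overline X_n-\mu)/a_n$ satisfies the LDP with speed $a_n^{1/2}$ and the same rate function.

2) $C_n-C_{X_0}$ satisfies the LDP in $\mathcal N$ with speed $n^{1/3}$ and good rate function $I_2$.

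3) Let $\gamma_0=\inf\{h(Q)/b(Q):Q\text{ a mode},\ b(Q)>0\}$, and $\gamma_i=\inf_{\|y\|=1}I_i(y)$ for $i=1,2$. These constants belong to $(0,\infty]$ and, for every $r>0$,
\begin{align*}
\lim_{t\to\infty}t^{-1}\log\Pb(\|X_0\|\ge t)&=-\gamma_0,\\
\lim_{n\to\infty}n^{-1/2}\log\Pb(\|\overline X_n-\mu\|\ge r)&=-\gamma_1r^{1/2},\\
\lim_{n\to\infty}n^{-1/3}\log\Pb(\|C_n-C_{X_0}\|_{\mathcal N}\ge r)&=-\gamma_2r^{1/3}.
\end{align*}
\end{corollary}

The speeds are exact when these constants are finite. For independent non-degenerate noise, finiteness depends only on the coefficients.

\begin{theorem}\label{th:exact}
Assume (D1)--(D3). Suppose that $\ve_0$ is independent of $\rho_0$ and is not concentrated on a closed affine hyperplane.

1) $\gamma_1<\infty$ if and only if there are $x\in\B$ and $c>0$ such that
\begin{equation}\label{eq:G1}
\Pb\Bigl(\Bigl\|\sum_{k=1}^l\rho_k\cdots\rho_1x\Bigr\|\ge cl\Bigr)\ge c^l\quad\text{for infinitely many }l.
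\end{equation}

2) Each of $\gamma_0$, $\gamma_2$ is finite if and only if there are $x\in\B$ and $c>0$ such that
\begin{equation}\label{eq:G0}
\Pb(\|\rho_l\cdots\rho_1x\|\ge c)\ge c^l\quad\text{for infinitely many }l.
\end{equation}
\end{theorem}

\begin{remark}
1) Both \eqref{eq:G1} and \eqref{eq:G0} hold if $\Pb(\rho_0x=x)>0$ for some $x\ne0$. With finitely many regimes, every word of length $l$ has probability at least $c^l$ for some $c>0$, so the conditions only ask that a suitable word exist.

2) If $\Pb(\|\rho_0\|=1)=0$, then all modes are idle and the three constants are infinite. When a constant is infinite we do not determine the true order of the probability. The exponent $1/2$ can still be the right one. Suppose that the noise is as in Theorem \ref{th:exact} and that $\Pb(\|\rho_0-R\|\le t)\ge t^D$ for small $t$, where $R$ has a non-zero fixed vector. Taking $t=1/(2l)$, inequality \eqref{eq:symm} below gives $\Pb(\|\overline X_n-\mu\|\ge1)\ge\exp(-Cn^{1/2}\log n)$ for large $n$.

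3) The range in Corollary \ref{co:main} begins at $n^{2/3}$, where the two terms in Theorem \ref{th:ineq} balance and the Gaussian range of \cite{MPR} ends. We do not treat the scale $n^{2/3}$ itself.
\end{remark}

\section{Proofs}

The first two lemmas use only the assumptions of Theorem \ref{th:ineq}. In them, $c$ and $C$ denote positive constants that depend only on $\nu$ and $f$.

\begin{lemma}\label{le:drift}
There is $\alpha>0$ such that $\sup_k\E e^{\alpha\|X_k^0\|}<\infty$ and $\E e^{\alpha\|X_0\|}<\infty$. For all $a,n\ge1$,
\begin{equation}\label{eq:occ}
\E\exp\Bigl(c\sum_{k=0}^{n-1}\min(\|X_k\|/a,1)^{2q}\Bigr)\le C\exp(Cna^{-2q}).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\|x\|$ and $\zeta=\|\ve_1\|+\dots+\|\ve_m\|$. Then $\|X_m^x\|\le\|\Phi_{m,0}\|r+\zeta\le r+\zeta$. By (D1) there are $\theta\in(0,1)$, $p>0$ and $r_0\ge1$ with $\Pb(\|X_m^x\|\le\theta r)\ge p$ whenever $r\ge r_0$.

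For $b\in\{0,2q\}$ put
$$w(s)=\min(s/a,1)^b,\qquad W(r)=\int_0^rw(s)\,ds,\qquad Z=W(\|X_m^x\|)-W(r).$$
We have $Z\le\zeta w(r+\zeta)\le\zeta$ and $w(r+\zeta)\le(1+\zeta)^bw(r\vee1)$. Hence, for small $\alpha>0$,
$$\E(e^{\alpha Z}-1)^+\le\alpha\,\E\bigl[\zeta(1+\zeta)^be^{\alpha\zeta}\bigr]w(r\vee1)\le\tfrac p4\,w(r\vee1).$$
On $\{\|X_m^x\|\le\theta r\}$ we have $Z\le-(1-\theta)\theta^brw(r)$. Choose $r_1\ge r_0$ with $\alpha(1-\theta)\theta^br_1\ge1$. Since $1-e^{-w}\ge w/2$ on $[0,1]$, we get
$$\E e^{\alpha Z}\le1-\tfrac p4w(r)\quad(r\ge r_1),\qquad \E e^{\alpha Z}\le1+w(r_1)\quad(r<r_1).$$
Neither $\alpha$ nor $r_1$ depends on $a$.

For $b=0$ this gives $\E e^{\alpha\|X_m^x\|}\le(1-p/4)e^{\alpha\|x\|}+C$. By iteration, $\sup_k\E e^{\alpha\|X^0_k\|}<\infty$. As $X_k^0\to X_0$ in law, Fatou's lemma gives the bound for $X_0$.

For $b=2q$ it gives $\E e^{\alpha Z}\le\exp(-\frac p4w(r)+Ca^{-2q})$ for all $r$. Iterating and using $0\le W(r)\le r$, we obtain
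$$\E\exp\Bigl(\frac p4\sum_{i=0}^{n-1}w(\|X_{im}\|)\Bigr)\le e^{Cna^{-2q}}\,\E e^{\alpha\|X_0\|}.$$
H\"older's inequality over the residue classes modulo $m$ yields \eqref{eq:occ}.
\end{proof}

Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be linear in between. Put
$$f_a(x)=f(x)\chi(\|x\|/a),\qquad G_a=\Bigl\|\sum_{k=1}^n\bigl(f_a(X_k)-\E f(X_0)\bigr)\Bigr\|.$$

\begin{lemma}\label{le:bulk}
For all $a,L,n\ge1$ and $t>0$ we have $\E G_a\le\E\|S_n(f)\|+Cne^{-\alpha a/2}$ and
$$\Pb(G_a\ge\E G_a+t)\le C\exp\Bigl(-\frac{ct}{La^q}+\frac{Cn}{a^{2q}}\Bigr)+Cne^{-\alpha L^2a}.$$
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{le:drift}, since $f=f_a$ on the ball of radius $a$. For the second we use Yurinskii's martingale \cite{Yu}, as is done for iterated random functions in \cite{DF}.

For $g=f$ or $g=f_a$ we have $\|g(x)-g(x')\|\le C(\|x\|+\|x'\|)^{q-1}\|x-x'\|$. Let $R=1+\|x\|+\|x'\|$. The Cauchy--Schwarz inequality and Lemma \ref{le:drift} give
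\begin{equation}\label{eq:couple}
\E\|g(X_j^x)-g(X_j^{x'})\|\le CR\,\E\bigl[(R+\|X_j^0\|)^{q-1}\|\Phi_{j,0}\|\bigr]\le CR^qe^{-\kappa_0j/2}.
\end{equation}
Also $\|f_a\|\le Ca^q$. Using $\min(A,A')\le A^{1/(2q)}A'^{\,1-1/(2q)}$, we get
\begin{equation}\label{eq:couple2}
\sum_{j\ge0}\E\|f_a(X_j^x)-f_a(X_j^{x'})\|\le Ca^q\min\{(R/a)^q,(R/a)^{1/2}\}.
\end{equation}

Let $\mathcal F_k=\sigma(z_j,j\le k)$. Put $d_0=\E(G_a|\mathcal F_0)-\E G_a$ and $d_k=\E(G_a|\mathcal F_k)-\E(G_a|\mathcal F_{k-1})$ for $1\le k\le n$. For such $k$ set
$$\tilde d_k=d_k\mathbf 1\{\|X_{k-1}\|\le L^2a\},\qquad s_k=\min\{(1+\|X_{k-1}\|)/a,1\}.$$
Replace $z_k$ by an independent copy and apply \eqref{eq:couple2} to the two resulting values of $X_k$. This gives
$$|\tilde d_k|\le CLa^q\min\{s_k^q(1+\|\ve_k\|)^q,\ 1+\|\ve_k\|\}.$$
In the same way, $|d_0|\le CLa^q$ on $\{\|X_0\|\le L^2a\}$.

Take $\lambda=\tau/(La^q)$, where $\tau>0$ is a small constant. The $\tilde d_k$ are martingale differences, so
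$$\E(e^{2\lambda\tilde d_k}|\mathcal F_{k-1})\le1+2\,\E\bigl(\lambda^2\tilde d_k^2e^{2\lambda|\tilde d_k|}\,\big|\,\mathcal F_{k-1}\bigr)\le\exp(C\tau^2s_k^{2q}).$$
By the Cauchy--Schwarz inequality and \eqref{eq:occ},
$$\E\exp\Bigl(\lambda\sum_{k=1}^n\tilde d_k\Bigr)\le\Bigl(\E\exp\Bigl(C\tau^2\sum_{k=1}^ns_k^{2q}\Bigr)\Bigr)^{1/2}\le C\exp(Cna^{-2q}).$$
It remains to use Markov's inequality and the bound $\Pb(\max_{0\le k\le n}\|X_k\|>L^2a)\le Cne^{-\alpha L^2a}$.
\end{proof}

\pf{Theorem \ref{th:ineq}}
The first claim is in Lemma \ref{le:drift}. In the second we may assume that $t$ exceeds a large constant. Define $a$ by $a^q=\max\{C_1n/t,\ t^{q/(1+q)}\}$, with $C_1\ge1$ large. Then $a\ge n^{1/(1+2q)}$, so $ne^{-\alpha a/2}\le C$ and $\E G_a\le\E\|S_n(f)\|+t/2$. Moreover, $G_a=\|S_n(f)\|$ outside an event of probability at most $Cne^{-\alpha a}$. By Lemma \ref{le:bulk} with $L=1$, the probability in the theorem is at most $C\exp(-ct/a^q)+Ce^{-\alpha a/2}$. Since $a\ge t^{1/(1+q)}$, this is the required bound. \qed

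\medskip
From now on (D1)--(D3) are in force.

\pf{Lemma \ref{le:mode}}
By (E1), $\E_Q\|\ve_0\|\le h(Q)+C<\infty$. Let $\sigma$ be the shift, and consider the contraction $\mathsf Tg=\rho_0\,(g\circ\sigma^{-1})$ of $L^1(Q;\B)$. If $g$ takes finitely many values, then all $\mathsf T^jg$ take values in one compact convex set, because $\cS$ is compact. The functions with values in such a set form a weakly compact subset of $L^1(Q;\B)$ \cite{Di}. The mean ergodic theorem \cite[Chapter 2]{Kr} says that Ces\`aro means of the orbit of a contraction converge in norm to a fixed point as soon as they have a weak cluster point. So they converge for such $g$, and by density for all $g$. Taking $g=\ve_0$ gives $\beta_0$, with $\beta_0=\rho_0\beta_{-1}$.

A real stationary ergodic sequence that is a.s.\ monotone is a.s.\ equal to a constant. Since $v_k=\rho_kv_{k-1}$, this applies to $\|v_k\|$. It also applies to $\dist(x,\cS v_k)$ for every $x$ in a countable dense set, and these distances determine $\cS v_k$.

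If $Q$ is not idle, take $v=u$ or $v=\beta$ with $v_0\ne0$. Then $\|\Phi_{m,0}v_0\|=\|v_0\|$, so $\|\Phi_{m,0}\|=1$ $Q$-a.s. Now (E1) with $\psi=\log\|\Phi_{m,0}\|$ gives $0\le mh(Q)-m\kappa_0$. \qed

\begin{lemma}\label{le:compact}
1) For each $\lambda>0$ there are a compact convex set $K\ni0$ with $\cS K\subset K$ and a continuous map $\pi:\B\to K$ such that $\E e^{\lambda\|\ve_0-\pi(\ve_0)\|}\le2$. Every stationary law $Q$ then satisfies
\begin{equation}\label{eq:trunc}
\E_Q\|\ve_0-\pi(\ve_0)\|\le(h(Q)+1)/\lambda.
\end{equation}

2) Let $\Gamma<\infty$. In a scenario of cost at most $\Gamma$, the non-idle phases have total duration at most $\Gamma/\kappa_0$. The points $x_j$ and, $Q_j$-a.s., the points $u_0+t\beta_0$, $0\le t\le T_j$, lie in a compact set $\mathcal K_\Gamma$ that does not depend on the scenario.

3) The function $J_f$ has compact level sets, and $J_f(tx,t^{1+q}y)=tJ_f(x,y)$ for $t>0$.
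\end{lemma}

\begin{proof}
1) Let $e_1=0,e_2,\dots$ be dense in $\B$, and let $d_p(x)=\min_{i\le p}\|x-e_i\|\le\|x\|$. Define $\pi(x)$ as the average of $e_1,\dots,e_p$ with weights proportional to $(d_p(x)+1/p-\|x-e_i\|)^+$. Then $\|x-\pi(x)\|\le d_p(x)+1/p$. By (D3) and dominated convergence, the moment bound holds for large $p$. Let $K$ be the closed convex hull of $\bigcup_{i\le p}\cS e_i$. Inequality \eqref{eq:trunc} follows from (E1).

2) The bound $T=\Gamma/\kappa_0$ on the duration follows from Lemma \ref{le:mode}. In a mode, $\dist(\beta_k,K)$ is nonincreasing in $k$, hence a.s.\ constant. The averages of $\Phi_{0,-j}\pi(\ve_{-j})$ lie in $K$, so by \eqref{eq:trunc} this constant is at most $(h(Q)+1)/\lambda$. By induction over the phases, all the points in question lie within $(\Gamma+T)/\lambda$ of $TK$. The intersection of these closed neighborhoods over $\lambda=1,2,\dots$ is closed and totally bounded. We take it as $\mathcal K_\Gamma$.

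3) By \eqref{eq:J}, $J_f$ is lower semicontinuous. Idle phases contribute nothing to the outcome. So outcomes of cost at most $\Gamma$ lie in the compact set $\mathcal K_\Gamma\times T\,\overline{\operatorname{conv}}f(\mathcal K_\Gamma)$, and the level sets are compact. Multiplying all $x_j$, $u_k$ and $T_j$ by $t$ multiplies the cost by $t$ and turns an outcome $(x,y)$ into $(tx,t^{1+q}y)$.
\end{proof}

The next lemma realizes one phase.

\begin{lemma}\label{le:phase}
Let $(Q,T)$ be a phase from $x$ to $x'$, and let $y=\int_0^T\E_Qf(u_0+t\beta_0)\,dt$. There is a constant $C$ with the following property. For each $\delta\in(0,1/2)$ and all large $N$ there is an integer $l=TN+O(1)$ such that, with probability at least $\exp\{-N(Th(Q)+C\delta)\}$,
$$\max_{k\le l}\|X_k^{Nx}\|\le CN,\qquad\Bigl\|\frac{X_l^{Nx}}N-x'\Bigr\|\le C\delta,\qquad\Bigl\|\frac1N\sum_{k=1}^lf\Bigl(\frac{X_k^{Nx}}N\Bigr)-y\Bigr\|\le C\delta.$$
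\end{lemma}

\begin{proof}
Let $l'=\lfloor TN\rfloor$. Under $Q$, put
$$Y_k=X_k^{Nu_0}/N=u_k+N^{-1}\sum_{j=1}^k\Phi_{k,j}\ve_j.$$
By Lemma \ref{le:mode} and stationarity, $\E_Q\|Y_k-u_k-(k/N)\beta_k\|\to0$ uniformly in $k\le l'$. By the ergodic theorem, $\max_{k\le l'}\|Y_k\|\le M:=\|u_0\|+T\E_Q\|\ve_0\|+1$ with $Q$-probability tending to one. Split $\{1,\dots,l'\}$ into a large fixed number of equal pieces, freeze $k/N$ on each piece and apply the mean ergodic theorem to it. Since $f$ is Lipschitz on bounded sets, we obtain, in $Q$-probability,
$$\frac1N\sum_{k=1}^{l'}f(Y_k)\to y,\qquad Y_{l'}-u_{l'}-T\beta_{l'}\to0.$$

Choose finite sets $\mathcal U\subset\cS x$ and $\mathcal V\subset\{v:x'\in\cS v\}$ such that each of the events $\dist(u_0,\mathcal U)<\delta$ and $\dist(u_0+T\beta_0,\mathcal V)<\delta$ has $Q$-probability at least $1-\delta/3$. For $u\in\mathcal U$ and $v\in\mathcal V$, let $W_{u,v}$ be the set of words $(z_1,\dots,z_{l'})$ such that
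$$\max_{k\le l'}\|X_k^{Nu}\|\le(M+1)N,\qquad \Bigl\|\frac{X_{l'}^{Nu}}N-v\Bigr\|\le3\delta,\qquad\Bigl\|\frac1N\sum_{k=1}^{l'}f\Bigl(\frac{X_k^{Nu}}N\Bigr)-y\Bigr\|\le C_1\delta.$$
For a suitable $C_1$, independent of $\delta$, the union of these sets has $Q_{l'}$-measure at least $1-\delta$ when $N$ is large. By (E1), one of them has $\nu^{\otimes l'}$-measure at least
$$\frac1{|\mathcal U||\mathcal V|}\exp\Bigl(-\frac{l'h(Q)+1}{1-\delta}\Bigr).$$

If $w'\in\cS w$, then by the definition of $\cS$ there is $i\ge0$ with $\Pb(\|\Phi_{i,0}w-w'\|<\delta)>0$. The probability stays positive if we also require $\|\ve_1\|+\dots+\|\ve_i\|$ to be below a large constant. Apply this to the finitely many pairs $(w,w')=(x,u)$ and $(w,w')=(v,x')$. Placing such words before and after the words of $W_{u,v}$ changes the length by $O(1)$ and the probability by a factor that is bounded below. The resulting words have the required properties.
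\end{proof}

The following converse is the central step.

\begin{lemma}\label{le:key}
Let $g:\B\to\B_1$ be Lipschitz, let $F\subset\B\times\B_1$ be a Borel set, and let $\Gamma,\delta>0$. Let $N\to\infty$ along a sequence, and let $l_0,l_1$ be integers with $l_0/N\to T_0$ and $l_1/N\to T$, where $0<T_0<T$. Suppose that
$$\liminf_{N}\frac1N\log\Pb\Bigl\{\Bigl(\frac{X^0_{l_0}}N,\ \frac1N\sum_{l_0<k\le l_1}g\Bigl(\frac{X_k^0}N\Bigr)\Bigr)\in F\Bigr\}>-\Gamma.$$
Then there is a scenario of cost at most $\Gamma+\delta$ whose outcome for $g$ is within $\delta$ of $F$.
\end{lemma}

\begin{proof}
Take $\lambda$ large, with $\pi$ and $K$ from Lemma \ref{le:compact}, and then take $\tau$ small. We call a quantity \emph{small} if it is at most $C/\lambda+\epsilon_\lambda(\tau)$, where $C$ depends only on $\nu,g,\Gamma,T$, and $\epsilon_\lambda(\tau)\to0$ as $\tau\to0$ for fixed $\lambda$.

\emph{Step 1: choice of words.} Choose integers $0=t_0<\dots<t_r=l_1$, with $r$ and $s$ independent of $N$, such that $t_s=l_0$ and $(t_j-t_{j-1})/N\to T_j\in(0,\tau]$ for $1\le j\le r$. Let $W_N$ be the set of words of length $l_1$ that belong to the event in the statement and satisfy
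\begin{equation}\label{eq:close}
\sum_{k=1}^{l_1}\|\ve_k-\pi(\ve_k)\|\le(\Gamma+T)N/\lambda.
\end{equation}
For large $N$, this inequality fails with probability at most $2^{l_1}e^{-(\Gamma+T)N}\le e^{-\Gamma N}$. Hence $\liminf N^{-1}\log\Pb(W_N)>-\Gamma$.

The empirical processes of the $r$ subwords $(z_k)_{t_{j-1}<k\le t_j}$ are independent. By (E2), they jointly satisfy the LDP with speed $N$ and good rate function $\sum_jT_jh(P_j)$. So they leave a given neighborhood of the compact set $\{\sum_jT_jh(P_j)\le\Gamma\}$ with probability at most $e^{-\Gamma N+o(N)}$. Along a subsequence we can therefore pick one word from each $W_N$ so that its $r$ empirical processes converge to a point of this compact set. We fix these deterministic words.

\emph{Step 2: stationary limits.} For $t_{j-1}<k\le t_j$, attach to $z_k$ the operators
$$U_k=\Phi_{k,t_{j-1}},\qquad V_k=\Phi_{t_j,k}.$$
They lie in the compact set $\cS$. Along a further subsequence, the empirical process of $(z_k,U_k,V_k)_{t_{j-1}<k\le t_j}$ converges to a stationary law $P_j$, and $\Phi_{t_j,t_{j-1}}$ converges to some $A_j\in\cS$. We have $\sum_jT_jh(P_j)\le\Gamma$. By continuity of composition,
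\begin{equation}\label{eq:rel}
U_k=\rho_kU_{k-1},\qquad V_{k-1}=V_k\rho_k,\qquad V_kU_k=A_j\qquad P_j\text{-a.s.}
\end{equation}

Let $\tilde X_k$ be the trajectory from $0$ with noise $\pi(\ve_k)$. Then
$$\tilde X_{t_j}=\Phi_{t_j,t_{j-1}}\tilde X_{t_{j-1}}+\sum_{t_{j-1}<k\le t_j}V_k\pi(\ve_k).$$
Hence $\tilde X_{t_j}/N\to\tilde x_j\in TK$, where
$$\tilde x_0=0,\qquad\tilde x_j=A_j\tilde x_{j-1}+T_j\E_{P_j}V_0\pi(\ve_0).$$
Put $\tilde y=\sum_{j>s}T_j\E_{P_j}g(U_0\tilde x_{j-1})$. By \eqref{eq:close}, $\max_k\|X_k^0-\tilde X_k\|/N$ is small. In the $j$th interval we have $\|\tilde X_k-U_k\tilde X_{t_{j-1}}\|\le(t_j-t_{j-1})\max_{v\in K}\|v\|$. As $g$ is Lipschitz and the words belong to $W_N$, it follows that
\begin{equation}\label{eq:near}
\dist\bigl((\tilde x_s,\tilde y),F\bigr)\quad\text{is small.}
\end{equation}

\emph{Step 3: a random scenario.} Independently for each $j$, draw $P_j'$ from the ergodic decomposition of $P_j$. Write $\E^*$ for expectation over this draw. By (E3),
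\begin{equation}\label{eq:cost}
\E^*\sum_jT_jh(P_j')\le\Gamma.
\end{equation}
Almost surely, each $P'_j$ satisfies \eqref{eq:rel} and $h(P_j')<\infty$. Define
$$x_0=0,\qquad x_j=A_jx_{j-1}+T_j\E_{P_j'}V_0\ve_0.$$
Let $Q_j$ be the law of $(z_k,u_k)_k$ under $P'_j$, where $u_k=U_kx_{j-1}$. It is a mode with $h(Q_j)=h(P_j')$, and $u_0\in\cS x_{j-1}$. By \eqref{eq:rel} we have $V_0\Phi_{0,-i}=V_{-i}$. The ergodic theorem therefore gives
$$V_0\beta_0=\lim_{l\to\infty}\frac1l\sum_{i=0}^{l-1}V_{-i}\ve_{-i}=\E_{P_j'}V_0\ve_0\qquad P_j'\text{-a.s.}$$
Thus $V_0(u_0+T_j\beta_0)=x_j$, and $(Q_j,T_j)$ is a phase from $x_{j-1}$ to $x_j$. We have obtained a scenario. Let $(x_s,y)$ be its outcome for $g$.

\emph{Step 4: the outcome.} We use the following observation. Let $\zeta_i$ be independent, with values in a fixed compact subset of a Banach space. Replacing each by a nearest point of a finite $\epsilon$-net, and bounding the variance in the span of the net, we get
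\begin{equation}\label{eq:maurey}
\E^*\Bigl\|\sum_iT_i(\zeta_i-\E^*\zeta_i)\Bigr\|\le2T\epsilon+C_\epsilon\sqrt{T\tau},
\end{equation}
where $C_\epsilon$ depends only on $\epsilon$ and the compact set.

Fix $j$, and let $\zeta_i=A_j\cdots A_{i+1}\E_{P_i'}V_0\pi(\ve_0)\in K$ for $i\le j$. The $A_i$ do not depend on the draw, so the $\zeta_i$ are independent. We have
$$\|x_j-\tilde x_j\|\le\Bigl\|\sum_{i\le j}T_i(\zeta_i-\E^*\zeta_i)\Bigr\|+\sum_{i\le j}T_i\E_{P_i'}\|\ve_0-\pi(\ve_0)\|.$$
By \eqref{eq:trunc}, \eqref{eq:cost} and \eqref{eq:maurey}, $\max_j\E^*\|x_j-\tilde x_j\|$ is small.

Next let $\zeta_j'=\E_{P_j'}g(U_0\tilde x_{j-1})$. These vectors are independent and lie in the compact set $\overline{\operatorname{conv}}\,g(TK)$. Since $b(Q_j)\le\E_{P_j'}\|\ve_0\|\le h(P_j')+C$, we have
$$\|y-\tilde y\|\le\Bigl\|\sum_{j>s}T_j(\zeta'_j-\E^*\zeta'_j)\Bigr\|+\operatorname{Lip}(g)\sum_jT_j\bigl(\|x_{j-1}-\tilde x_{j-1}\|+\tau(h(P_j')+C)\bigr).$$
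Together with \eqref{eq:near}, this bounds $\dist((x_s,y),F)$ by a random variable with small expectation. For suitable $\lambda$ and $\tau$, that variable exceeds $\delta$ with probability less than $\delta/(\Gamma+\delta)$. By \eqref{eq:cost}, the cost exceeds $\Gamma+\delta$ with probability at most $\Gamma/(\Gamma+\delta)$. Some draw avoids both events.
\end{proof}

\pf{Theorem \ref{th:main}}
The properties of $J_f$ are in Lemma \ref{le:compact}. The mean ergodic theorem gives $\E\|S_n(f)\|=o(n)$, which proves the last assertion. Write $Y_n=(X_0/N,S_n(f)/N^{1+q})$, and note that $\log n=o(N)$.

\emph{Lower bound.} Take a scenario with cost $\Gamma$ and outcome $(x,y)$, and let $\delta\in(0,1/2)$. Here $C$ may depend on the scenario, but not on $\delta$. Place the events of Lemma \ref{le:phase} for the successive phases on consecutive time intervals, so that the first $s$ intervals end at time $0$ and the others start there. Let $k_1=O(N)$ be the end of the last interval; $k_1\le n$ for large $n$. Require also that the process has norm at most $\delta N$ at the start of the first interval. These events are independent, so for large $n$ their intersection has probability at least $\frac12e^{-N(\Gamma+C\delta)}$. On this intersection,
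$$\|X_0/N-x\|\le C\delta,\qquad\Bigl\|N^{-1-q}\sum_{k=1}^{k_1}f(X_k)-y\Bigr\|\le C\delta,\qquad\|X_{k_1}\|\le CN.$$
After time $k_1$, compare the process with a stationary trajectory driven by the same $z_k$. By \eqref{eq:couple}, on the same event,
$$\E\bigl(\|S_n(f)-S_{k_1}(f)\|\,\big|\,\mathcal F_{k_1}\bigr)\le CN^q+\E\|S_{n-k_1}(f)\|\le CN^q+\E\|S_n(f)\|+Ck_1=o(N^{1+q}).$$
Also $k_1\|\E f(X_0)\|=o(N^{1+q})$. Hence $\Pb(\|Y_n-(x,y)\|\le C\delta)\ge\frac14e^{-N(\Gamma+C\delta)}$ for large $n$. By \eqref{eq:J}, this proves the lower bound for open sets.

\emph{Upper bound.} Let $F$ be closed, and suppose that $\limsup N^{-1}\log\Pb(Y_n\in F)>-\Gamma$ with $0<\Gamma<\infty$. For each $\delta\in(0,1)$ we will find a scenario of cost at most $\Gamma+\delta$ whose outcome is within $4\delta$ of $F$. Since $J_f$ is good, this implies $\inf_FJ_f\le\Gamma$, as required.

Call an event \emph{negligible} if its probability is at most $e^{-\Gamma N}$ for large $n$. We discard four negligible events.

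(a) Choose $M\ge2$ such that $\alpha M>\Gamma+1$ and the ball of radius $M$ contains $\mathcal K_{\Gamma+1}$. We may assume that $\|X_k\|\le MN$ for $|k|\le n$.

(b) Apply Lemma \ref{le:bulk} with $a=\eta N$, $L=(M/\eta)^{1/2}$ and $t=\delta N^{1+q}/2$, where $\eta\in(0,1)$. By \eqref{eq:range},
$$\Pb(G_{\eta N}>\delta N^{1+q})\le\exp\bigl(-c\delta M^{-1/2}\eta^{1/2-q}N+o(N)\bigr)+Cne^{-\alpha MN}.$$
For small $\eta$ this is negligible. Put
$$g(x)=f(x)\bigl(1-\chi(\|x\|/\eta)\bigr)\chi(\|x\|/M).$$
This map is Lipschitz and vanishes on the ball of radius $\eta$. We fix $\eta$ so small that also $\|f-g\|\le\delta\kappa_0/(\Gamma+1)$ on the ball of radius $M$. We may now assume that
\begin{equation}\label{eq:large}
\Bigl\|\frac{S_n(f)}{N^{1+q}}-\frac1N\sum_{k=1}^ng(X_k/N)\Bigr\|\le\delta.
\end{equation}

(c) Choose $T_0$ with $\kappa_0T_0>\Gamma+1$, and let $l=\lceil T_0N\rceil$. Divide the integers in $(-l,n]$ into blocks $D_i=(il,\min\{(i+1)l,n\}]$, $-1\le i<n/l$. By Markov's inequality, we may assume that the product of the coefficients over every block of full length has norm at most $1/N$.

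(d) For $i\ge0$, call $D_i$ \emph{active} if $\|X_k\|>\eta N/4$ for some $k\in D_i\cup\{il\}$. For these $k$, the trajectory started from $0$ at time $(i-1)l$ is within $M$ of $X_k$, by (a) and (c). So if $D_i$ is active, that trajectory exceeds $\eta N/5$ in norm at such a $k$. The latter event depends only on the $z_k$ with $k\in D_{i-1}\cup D_i$, and has probability at most $Cle^{-\alpha\eta N/5}$ by Lemma \ref{le:drift}. Among any $2p$ of these events, $p$ have indices of the same parity and are independent. Hence $2p$ of them occur with probability at most $(Cnle^{-\alpha\eta N/5})^p$, which is negligible for a large fixed $p$. We may thus assume that fewer than $2p$ blocks are active.

Let $\mathcal D$ be the union of $D_{-1}$, $D_0$, the active blocks and their predecessors. The number of possible values of $\mathcal D$ is polynomial in $n$. So, along a subsequence, there are deterministic sets $\mathcal D_n$ with $|\mathcal D_n|/N\to T\in[2T_0,\infty)$ and $\liminf N^{-1}\log\Pb(\Omega_n)>-\Gamma$. Here $\Omega_n$ is the event that $Y_n\in F$, that (a)--(d) hold, and that $\mathcal D=\mathcal D_n$.

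Run the recursion from $0$ using only the $z_k$ with $k\in\mathcal D_n$, in their order, and call the result $\hat X_k$, $k\in\mathcal D_n$. We compare $\hat X$ with $X$ on $\Omega_n$, block by block. If their distance on entering a full block is at most $MN$, then on leaving it is at most $M$, by (c). This applies to $D_{-1}$. On entering a block that follows a gap in $\mathcal D_n$, the distance is at most $\eta N/2+M\le MN$, because $\|X_k\|\le\eta N/4$ at both ends of the gap. Such a block is inactive, so on it both $X_k$ and $\hat X_k$ have norm at most $\eta N$, and $g(X_k/N)=g(\hat X_k/N)=0$. At time $0$, and on all the other blocks $D_i\subset\mathcal D_n$ with $i\ge0$, the distance is at most $M$. Finally, $g(X_k/N)=0$ on the omitted blocks. By \eqref{eq:large}, on $\Omega_n$ and for large $n$ the point
$$\Bigl(\frac{\hat X_0}N,\ \frac1N\sum_{k\in\mathcal D_n,\,k\ge1}g(\hat X_k/N)\Bigr)$$
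is within $2\delta$ of $F$.

Since $\mathcal D_n$ is deterministic, $(z_k)_{k\in\mathcal D_n}$ is an i.i.d.\ word. Lemma \ref{le:key}, with $l_0=l$ and $l_1=|\mathcal D_n|$, gives a scenario of cost at most $\Gamma+\delta$ whose outcome for $g$ is within $3\delta$ of $F$. By Lemma \ref{le:compact} and the choice of $\eta$, its outcomes for $f$ and for $g$ differ by at most $\delta$. \qed

\pf{Corollary \ref{co:main}}
1) Apply Theorem \ref{th:main} to $f(x)=x$ and project on the second coordinate. For 2-smooth $\B$ we check \eqref{eq:range} with $N=a_n^{1/2}$, using the martingale decomposition of \cite{Sh}. Let $\bar\rho x=\E\rho_0x$. Then $\|\bar\rho^{\,m}\|<1$, so $I-\bar\rho$ is invertible. The vectors $M_k=X_k-\mu-\bar\rho(X_{k-1}-\mu)$ are stationary square integrable martingale differences, and
$$(I-\bar\rho)S_n(f)=\sum_{k=1}^nM_k+\bar\rho(X_0-X_n).$$
Hence $\E\|S_n(f)\|=O(\sqrt n)=o(a_n)$.

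2) For $f(x)=x\otimes x$ we have $C_n-C_{X_0}=S_n(f)/n-(\overline X_n\otimes\overline X_n-\mu\otimes\mu)$. By Theorem \ref{th:ineq}, the last term exceeds a given $\delta>0$ in norm with probability $O(e^{-c\sqrt n})$. So it does not affect the LDP at speed $n^{1/3}$.

3) The functions $I_1$, $I_2$ and $I_0(x)=\inf_yJ_f(x,y)$ are homogeneous of degrees $1/2$, $1/3$ and $1$. Hence each has the same infimum over $\{\|\cdot\|>r\}$ and $\{\|\cdot\|\ge r\}$, and the three limits exist. For $X_0$ we pass from $t=\sqrt n$ to real $t$ by monotonicity. The infima are positive because the level sets are bounded.

It remains to show that $\inf_{\|x\|=1}I_0(x)=\gamma_0$. In every scenario $\|x_s\|\le\sum_jT_jb(Q_j)$, which gives the inequality $\ge$. Conversely, let $Q$ be a mode with $b(Q)>0$. Replace its coordinates $u_k$ by $0$ and take $T=1/b(Q)$. The non-random set $\cS(T\beta_0)$ contains a unit vector $x$. Then $(Q,T)$ is a phase from $0$ to $x$, of cost $h(Q)/b(Q)$. \qed

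\pf{Theorem \ref{th:exact}}
In \eqref{eq:G1} and \eqref{eq:G0} we may assume $\|x\|\le1$ and $c\le1$. Let $\ve_0'$ be an independent copy of $\ve_0$. The set
$$\Theta=\{\theta\in\B^*:\ \|\theta\|\le1,\ \max\nolimits_{\cS x}\theta\ge c/2\}$$
is weak$^*$ compact and does not contain $0$. By the assumption on the noise, every $\theta\in\Theta$ is positive at some point of the support of $\ve_0-\ve_0'$. By compactness, finitely many such points suffice, with a common positive lower bound. Hence there is $p\in(0,1)$ such that
\begin{equation}\label{eq:theta}
\Pb\bigl(\theta(\ve_0-\ve_0')\ge p\bigr)\ge p\qquad\text{for all }\theta\in\Theta.
\end{equation}

1) Let $l$ be large and $l\le n\le cpl^2/5$. The sum $S=\sum_{l-n<k\le l}(X_k-\mu)$ has the law of $n(\overline X_n-\mu)$. Condition on all the coefficients, and suppose that $\theta(\sum_{k=1}^l\Phi_{k,0}x)\ge cl$ for some $\theta$ of norm one. For $1\le j\le cl/2$, the contribution of $\ve_j$ to $\theta(S)$ is $l\theta_j(\ve_j)$, where
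$$\theta_j=\frac1l\sum_{k=j}^l\theta\circ\Phi_{k,j},\qquad\theta_j(\Phi_{j,0}x)\ge c-\frac{j-1}l\ge\frac c2.$$
Thus $\theta_j\in\Theta$. Replace these $\ve_j$ by independent copies and call the new sum $S'$. By \eqref{eq:theta}, with conditional probability at least $p^l$ we have $\theta(S-S')\ge pl\lfloor cl/2\rfloor\ge2n$. As $S$ and $S'$ have the same conditional law,
\begin{equation}\label{eq:symm}
\Pb(\|\overline X_n-\mu\|\ge1)\ge\frac{p^l}2\,\Pb\Bigl(\Bigl\|\sum_{k=1}^l\Phi_{k,0}x\Bigr\|\ge cl\Bigr).
\end{equation}
With $n=\lfloor cpl^2/5\rfloor$, this shows that \eqref{eq:G1} implies $\gamma_1<\infty$.

Conversely, let $\gamma_1<\infty$. Then there are a mode $Q$ and $t\ge0$ such that $v_k=u_k+t\beta_k$ satisfies $3\epsilon:=\|\E_Qv_0\|>0$. By the ergodic theorem, $l^{-1}\sum_{k=1}^l\Phi_{k,0}v_0\to\E_Qv_0$. For $x$ in the support of the law of $v_0$, it follows that
$$\liminf_{l\to\infty}Q\Bigl(\Bigl\|\sum_{k=1}^l\Phi_{k,0}x\Bigr\|\ge\epsilon l\Bigr)\ge Q(\|v_0-x\|<\epsilon)>0.$$
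Now (E1) gives \eqref{eq:G1}.

2) Assume \eqref{eq:G0}. If $\|\theta\|=1$ and $\theta(\Phi_{l,0}x)\ge c$, then $\theta\circ\Phi_{l,j}\in\Theta$ for $1\le j\le l$. Resampling $\ve_1,\dots,\ve_l$ as above gives $\Pb(\|X_l\|\ge pl/2)\ge(pc)^l/2$ for infinitely many $l$. So $\gamma_0<\infty$.

If $\gamma_0<\infty$, there is a mode with $u_0=0$ and $\beta_0\ne0$. With duration $1$ it is a phase from $0$ to $0$. Its outcome for $x\otimes x$ has second coordinate $\frac13\E_Q\beta_0\otimes\beta_0\ne0$. So $\gamma_2<\infty$.

If $\gamma_2<\infty$, there is a non-idle mode $Q$. For $v=u$ or $v=\beta$ we then have $\|\Phi_{l,0}v_0\|=\|v_0\|=:2\epsilon>0$. For $x$ in the support of the law of $v_0$, we get $Q(\|\Phi_{l,0}x\|\ge\epsilon)\ge Q(\|v_0-x\|<\epsilon)>0$ for all $l$. Now (E1) gives \eqref{eq:G0}. \qed

\medskip
We finish with three examples. In the first two, $\xi$ is a random variable in $[0,1]$ with $\Pb(\xi=1)=e^{-\kappa}\in(0,1)$.

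\begin{example}[A randomly damped unit root]\label{ex:root}
Let $\rho_0=\xi R$, where $R$ is a compact contraction or the identity. Let $\ve_0$ be centered, independent of $\xi$, and satisfy (D3). Let $\Pi=\lim l^{-1}\sum_{k<l}R^k$ be the ergodic projection on the fixed vectors of $R$. Take $\theta\in\B^*$ such that $\theta(\Pi\ve_0)$ is not a.s.\ zero. Put $\Lambda(s)=\log\E e^{s\theta(\Pi\ve_0)}$, and let $s_*>0$ solve $\Lambda(s_*)=\kappa$. We show that, for $r>0$,
\begin{equation}\label{eq:half}
\lim_{n\to\infty}n^{-1/2}\log\Pb(\theta(\overline X_n)\ge r)=-2\sqrt{Ar},\qquad A=\int_0^{s_*}(\kappa-\Lambda(s))\,ds.
\end{equation}

In a non-idle mode, norms are preserved, so $\rho_0=R$ a.s. For $v=u+t\beta$, the vector $\Pi v_0$ is then shift invariant and $\E_Qv_0$ is fixed by $R$. Hence $\E_Qv_0=\Pi v_0$. Also $\Pi\beta_0=\E_Q\Pi\ve_0$. Laying the phases of a scenario end to end gives a piecewise linear function $\varphi=\theta(\Pi(u_0+t\beta_0))$ with $\varphi(0)=0$. At a jump, $\varphi$ is multiplied by a number in $[0,1]$. The second coordinate $y$ of the outcome satisfies $\theta(y)\le\int\varphi^+$. By (E1), in a non-idle phase $h\ge\kappa+s\varphi'-\Lambda(s)$ for all $s$.

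Let $(t_0,t_1)$ be a maximal interval on which $\varphi>0$. There $\varphi(t)\le\int_{t_0}^t\varphi'$, so the area $a$ under $\varphi$ is at most $\int_{t_0}^{t_1}(t_1-t)\varphi'(t)\,dt$. Take $s=\lambda(t_1-t)$ with $\lambda=s_*/(t_1-t_0)$. The cost on this interval is then at least $\lambda a+A/\lambda\ge2\sqrt{Aa}$. Summing over the intervals gives $I_1(y)\ge2\sqrt{A\,\theta(y)^+}$.

For the converse, use modes with $\rho_k=R$, with $u_k$ a constant fixed vector of $R$, and with i.i.d.\ noise tilted by the density $e^{s\theta(\Pi\ve)-\Lambda(s)}$. By the zero--one law $\beta_0$ is constant, so it equals the tilted mean $m_s$ of $\Pi\ve_0$. Also $h=\kappa+s\Lambda'(s)-\Lambda(s)$. Let $s$ decrease from $s_*$ to $0$ at unit speed, in small steps. The second coordinates of the outcomes tend to $y_*=\int_0^{s_*}s\,m_s\,ds$, with $\theta(y_*)=\int_0^{s_*}s\Lambda'(s)\,ds=A$, and the costs tend to $2A$. By homogeneity, \eqref{eq:half} follows.

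Now let $\ve_0$ be Gaussian, with $\Pi\ve_0$ not a.s.\ zero. Let $|\cdot|_{\mathrm{CM}}$ be the Cameron--Martin norm of $\Pi\ve_0$, taken to be infinite outside the Cameron--Martin space. Here $A=(2\kappa)^{3/2}/(3\sigma_\theta)$ with $\sigma_\theta^2=\E\,\theta(\Pi\ve_0)^2$. The vector $y_*$ is a positive multiple of $\E[\theta(\Pi\ve_0)\Pi\ve_0]$, and the latter vectors are dense in the Cameron--Martin space. Taking the supremum over $\theta$ in the lower bound, and using lower semicontinuity for the upper bound, we obtain
$$I_1(y)=\frac{2^{7/4}}{\sqrt3}\,\kappa^{3/4}\,|y|_{\mathrm{CM}}^{1/2},\qquad y\in\B.$$
The scalar case is a discrete time counterpart of the computation for Brownian motion with resetting in \cite{SM}.
\end{example}

\begin{example}[Randomly damped rotations]
Let $\B=\mathbb R^d$ and $\rho_0=\xi O$, where $O$ is Haar distributed on the orthogonal group. Let $\ve_0$ be standard Gaussian, with $\xi$, $O$, $\ve_0$ independent. Then $(X_n)$ is itself a martingale difference sequence. Let $\Lambda(s)=\log\E e^{s\langle e,\omega\rangle}$, where $e$ is a unit vector and $\omega$ is uniform on the unit sphere, and let $s_*>0$ solve $\Lambda(s_*)=\kappa$. We show that
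$$I_1(y)=2\sqrt{A\|y\|},\qquad A=\int_0^{s_*}p(s)\,ds,\qquad p(s)=\sqrt{2(\kappa-\Lambda(s))}.$$

In a non-idle mode the $\rho_k$ are orthogonal. Write $u_k+t\beta_k=r\omega_k$ with $\|\omega_k\|=1$. When $r=r(t)>0$, we have $r'=\langle\omega_0,\beta_0\rangle=\E_Q\langle\omega_0,\ve_0\rangle$. For a fixed unit vector $\omega$ and real $s,v$,
$$\E\Bigl[\exp\Bigl(\sum_{k=1}^l\langle se+v\ve_k,\Phi_{k,0}\omega\rangle\Bigr);\ \|\Phi_{l,0}\|=1\Bigr]=e^{l(\Lambda(s)+v^2/2-\kappa)}.$$
Apply (E1) to the maximum of the exponent over a finite net of vectors $\omega$, set equal to $-\infty$ where $\|\Phi_{l,0}\|<1$. Let $l\to\infty$, and then refine the net. This gives
$$h(Q)\ge\kappa+s\,\E_Q\langle e,\omega_0\rangle+vr'-\Lambda(s)-v^2/2.$$
Take a scenario whose outcome has second coordinate $y\ne0$. Put $e=y/\|y\|$ and $\lambda=s_*/\sup r$. Use $v=p(\lambda r)\operatorname{sign}r'$ throughout, with $s=\lambda r$ in the observed phases and $s=0$ in the earlier ones. Since $r$ starts at $0$ and jumps only downwards, the cost is at least
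$$\lambda\|y\|+\int p(\lambda r)|r'|\,dt\ge\lambda\|y\|+A/\lambda\ge2\sqrt{A\|y\|}.$$

Conversely, let the $\omega_k$ be i.i.d.\ with density $e^{s\langle e,\omega\rangle-\Lambda(s)}$. Given them, choose independently $\rho_k$ Haar distributed subject to $\rho_k\omega_{k-1}=\omega_k$, and $\ve_k\sim N(v\omega_k,I)$. With $u_k=r\omega_k$ this is a mode. It has $\beta_k=v\omega_k$ and $h\le\kappa+s\Lambda'(s)-\Lambda(s)+v^2/2$. Follow the solution of $r'=p(r)$ from $0$ to $s_*$, which takes finite time, in small steps with $s=r$ and $v=p(r)$. Since $pp'=-\Lambda'$, the second coordinates of the outcomes tend to $e\int_0^{s_*}r\Lambda'(r)p(r)^{-1}dr=Ae$, and the bounds on the costs tend to $2A$. This proves the formula.
\end{example}

\begin{example}[Condition (D2) cannot be dropped]
Let $\B=\ell^1$ with basis $e_0,e_1,\dots$, and let $R$ be the shift $e_j\mapsto e_{j+1}$. Take $\rho_k=\xi_kR$ and $\ve_k=\pm e_0$, where the $\xi_k\in\{0,1\}$ and the signs are independent and fair. Then (D1) and (D3) hold. The $j$th coordinate of $(X_k)$ is bounded, centered and $j$-dependent, so its sample mean is exponentially concentrated. If $\overline X_n$ satisfied an LDP with speed $\sqrt n$, the lower bound would force the rate function to be infinite at every $y\ne0$. The upper bound would then give $n^{-1/2}\log\Pb(\|\overline X_n\|\ge1)\to-\infty$. However, the sum of the coordinates of $X_k$ is a real process as in Example \ref{ex:root}. By \eqref{eq:half}, this probability is at least $e^{-C\sqrt n}$ for large $n$. So no LDP with speed $\sqrt n$ holds.
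\end{example}

\end{document}
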